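\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DTLz}{\mathrm{DTL}_\emptyset}
\newcommand{\DTLu}{\mathrm{DTL}_{\mathsf U}}
\newcommand{\DTLp}{\mathrm{DTL}_{\mathsf P}}
\newcommand{\FOs}{\mathrm{FO}(\to)}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\LL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\X}{\mathsf X}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\Y}{\mathsf Y}
\newcommand{\Pa}{\mathsf P}
\newcommand{\Hi}{\mathsf H}
\newcommand{\until}{\mathbin{\mathsf U}}
\newcommand{\comm}[2]{\text{\copyright}_{#1}[#2]}
\newcommand{\gf}[2]{@_{#1}[#2]}
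\newcommand{\hd}{{\triangleright}}
\newcommand{\view}{\mathit{view}}
\newcommand{\nx}{\mathit{next}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\nats}{\mathbb N}

\begin{document}

\title{\sc Definability in until-free distributed temporal logic:\\ decidable for two agents,\\ undecidable for three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed temporal logic DTL describes sequential agents that synchronize on shared events. Its anchored version $\DTLz$ has the local operators \emph{next} and \emph{always} and a communication modality, and its formulas translate into B\"uchi automata. We study the converse problem: given a regular property of infinite distributed life-cycles, is it expressible in $\DTLz$? We prove that this problem, with the propositions as part of the input, is decidable if and only if there are at most two agents. For three agents it is undecidable even when the property is given by a DTL formula without nested \emph{until}, and no computable function bounds the size of an until-free equivalent when one exists. Undecidability persists if the target logic is extended with the unary past operators, or replaced by first-order logic with the local successor relations. For two agents we give an effective characterization in terms of the syntactic monoid.
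\end{abstract}

\section{Introduction}

The distributed temporal logic DTL~\cite{EC00} specifies a system through the local behaviour of its agents. Temporal operators move along the life-cycle of one agent, and a communication modality passes to another agent at an event that the two share. The logic belongs to the same family as the local logics of Thiagarajan~\cite{Thi94} and Ramanujam~\cite{Ram96}. It has been given a tableaux system~\cite{BCRV09} and has been applied to security protocols~\cite{BCRV11}.

With model checking in view, Ramos~\cite{Ramos19} proposed a translation into distributed B\"uchi automata for an anchored version, $\DTLz$, whose temporal operators are \emph{next} and \emph{always}. Until and past operators were left for later, in the expectation that they would behave as in linear temporal logic (LTL). This raises the question of the reach of $\DTLz$. Which automata correspond to its formulas? In particular, when can a specification that uses until be rewritten without it?

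For one agent these are classical questions with effective answers. Cohen, Perrin and Pin~\cite{CPP93} characterized until-free LTL over finite words, and definability in this fragment is decidable over infinite words as well~\cite{TW01,PW13}. Over finite words, definability remains decidable when the unary past operators are added~\cite{TW98}. It is also decidable for first-order logic with successor, over both finite words~\cite{BP91} and finite trees~\cite{BS09}.

With several agents, life-cycles are Mazurkiewicz traces, and a good part of the theory of words carries over. First-order logic with the causal order is characterized by aperiodicity~\cite{EM96}, and it is equivalent to local temporal logics with until~\cite{DG06}. Fragments with only \emph{sometime} modalities have algebraic characterizations, due to Diekert, Horsch and Kufleitner~\cite{DHK07} and to Adsul, Gastin and Kulkarni~\cite{AGK25}. These are the closest results that we know. They do not cover the combination of local next and sometime operators found in $\DTLz$.

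In this paper, we settle the definability problem for $\DTLz$ for every number of agents. The finite sets of propositions are part of the input.
\begin{itemize}
\item With three or more agents the problem is undecidable, already for properties given by formulas without nested until. The cost of eliminating until, when this is possible, has no computable bound. The same holds for definability with the unary past operators, and for definability in first-order logic with the local successors (Theorem~\ref{thm:three}).
\item With two agents the problem is decidable for all regular properties, and a defining formula can be computed when there is one (Theorems~\ref{thm:two} and~\ref{thm:main}).
\end{itemize}
Thus until and the past operators cause no difficulty when going from formulas to automata, but the analogy with LTL breaks down in the opposite direction.

The negative result comes from an agent that talks to two others and takes long pauses. Without until, a formula can read the sequences of events of the two partners, but it cannot see how they are interleaved. Two different interleavings of one pair of sequences can encode a grid, an idea that goes back to the disjointness problem for two-tape automata~\cite{RS59}. To turn it into a result on definability, we make both interleavings obey the same until-free rules, and we keep the choice between them only in the relative position of the two sequences. The positive result adapts two ideas from the theory of words: induction over left ideals, in the spirit of~\cite{CPP93}, and the delay theorem of Straubing~\cite{Str85} and Tilson~\cite{Til87}. The additional difficulty is that a bounded number of next steps of one agent can jump over arbitrarily many events of the other.

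Section~\ref{sec:dtl} recalls the logic and states the problem. Section~\ref{sec:three} treats three or more agents, and Section~\ref{sec:two} treats two agents. Section~\ref{sec:conc} lists some open questions.

\section{The Logic \texorpdfstring{$\DTLz$}{DTL} and its Definability Problem}\label{sec:dtl}

\subsection{Syntax}

A \emph{distributed signature} consists of a finite nonempty set $\Id=\{1,\dots,|\Id|\}$ of agents and pairwise disjoint finite sets $\Prop_i$ of propositions, for $i\in\Id$. As in~\cite{Ramos19}, the local languages $\LL_i$ and the global language $\LL$ of $\DTLz$ are
\begin{align*}
\LL_i &::= \top\mid\Prop_i\mid\neg\LL_i\mid\LL_i\Rightarrow\LL_i\mid\X\,\LL_i\mid\G\,\LL_i\mid\comm{j}{\LL_j},\\
\LL &::= \gf{i}{\LL_i}\mid\neg\LL\mid\LL\Rightarrow\LL,
\end{align*}
where $i,j\in\Id$. We use the other Boolean connectives freely and write $\F$ for $\neg\G\neg$.

The logic $\DTLu$ adds the local operator $\until$ (until) to $\DTLz$. The logic $\DTLp$ adds instead the local operators $\Y$ (previous) and $\Hi$ (always in the past). An \emph{invariant} is a conjunction of $\DTLz$ formulas $\gf{i}{\G\varphi}$ in which $\varphi$ does not contain $\G$.

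\subsection{Semantics}

A \emph{distributed life-cycle} gives each agent $i$ a set $\Ev_i$ of events, ordered like $\nats$. These sets may overlap, and the union of the local orders must generate a partial order, called \emph{causality}. A \emph{local state} of $i$ is a finite initial segment of $\Ev_i$. An \emph{interpretation structure} also labels every local state of $i$ with a subset of $\Prop_i$.

Propositions and temporal operators have their usual LTL meaning on the sequence of local states of an agent, with $\G$, $\Hi$ and $\until$ including the present state. The formula $\comm{j}{\varphi}$ holds at a local state if that state has a last event $e$, the event $e$ belongs to $\Ev_j$, and $\varphi$ holds at the local state of $j$ that ends with $e$. The semantics is anchored: a structure satisfies $\gf{i}{\varphi}$ if $\varphi$ holds at the empty state of $i$.

\subsection{Traces and regular properties}

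A \emph{letter} is a family $(v_i)_{i\in I}$, where $\emptyset\neq I\subseteq\Id$ and $v_i\subseteq\Prop_i$. It records the agents of an event and their labels after it. A finite or infinite word of letters represents a \emph{trace}. The events of the trace are the positions of the word, and \emph{line} $i$ is the sequence of events in which agent $i$ takes part. We place one more element, the \emph{root}, at the beginning of all lines. The root carries no letter, and a \emph{point} is an event or the root.

Traces are taken up to isomorphisms that preserve letters and lines. They inherit concatenation from words, and the factorizations $t=xy$ with $x$ finite correspond to the finite, causally downward closed sets of events of $t$. A trace is \emph{fair} if all its lines are infinite.

The events of a life-cycle can be enumerated compatibly with causality. Hence an interpretation structure is, up to isomorphism, a pair $(v,t)$, where $v$ gives the labels of the empty states and $t$ is a fair trace. A \emph{property} $\cP$ is a set of such pairs, and we put $\cP_v=\{t\mid(v,t)\in\cP\}$. The property is \emph{regular} if, for every $v$, the set of all words representing traces in $\cP_v$ is accepted by a B\"uchi automaton. Regular properties are given by these automata. The \emph{definability problem} for a logic asks whether a given regular property is the set of models of one of its formulas.

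We write $\FOs$ for first-order logic over the points, with predicates for the letters and for $v$, and with the successor relation $\to_i$ of each line. The semantics of $\FOs$, $\DTLu$ and $\DTLp$ can be written in first-order logic over any word that represents the trace. By B\"uchi's theorem~\cite{PP04}, their formulas therefore define regular properties, effectively, and it is decidable whether a given formula defines a given regular property.

It is convenient to evaluate formulas at points. \emph{Event formulas} are given by
\[
\varphi::=\top\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X_i\varphi\mid\F_i\varphi,
\]
where $a$ is a letter. The formula $\X_i\varphi$ holds at a point of line $i$ whose successor on that line satisfies $\varphi$. The formula $\F_i\varphi$ holds at a point of line $i$ if some strictly later event of that line satisfies $\varphi$. Both are false outside line $i$. \emph{Two-way} event formulas may also use the mirror images $\Y_i$ and $\Pa_i$ of these operators. The \emph{depth} of a formula is its nesting depth of modalities. A set of traces is \emph{definable} if it consists of the traces whose root satisfies some event formula without past operators.

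\begin{lemma}\label{lem:event}
A property $\cP$ is expressible in $\DTLz$ if and only if every $\cP_v$ is definable. If $\cP$ is expressible in $\DTLp$, then every $\cP_v$ is defined by a two-way event formula.
\end{lemma}

\begin{proof}
Identify a local state with its last event, or with the root if it is empty. For fixed $v$, propositions become Boolean combinations of letters. In a local formula of $i$, replace $\X$ by $\X_i$, replace $\G\varphi$ by $\varphi\wedge\neg\F_i\neg\varphi$, and treat the past operators symmetrically. Replace $\comm{j}{\varphi}$ by the conjunction of the translation of $\varphi$ with the disjunction of the letters that involve $j$. Fairness is expressed by $\bigwedge_i(\X_i\top\wedge\neg\F_i\neg\X_i\top)$.

Conversely, an event formula $\varphi$ evaluated at an event of $i$ becomes a local formula $\varphi^i$. A letter is a Boolean combination of formulas $\comm{j}{\top}$ and $\comm{j}{p}$, while $\X_j\varphi$ and $\F_j\varphi$ become $\comm{j}{\X\varphi^j}$ and $\comm{j}{\X\F\varphi^j}$. At the root, letters are false and we use $\gf{j}{\X\varphi^j}$ and $\gf{j}{\X\F\varphi^j}$. Finally, $v$ is tested by the formulas $\gf{j}{p}$.
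\end{proof}

\section{Three Agents}\label{sec:three}

In this section $|\Id|\geq3$. We describe the construction for agents $1$, $2$ and $3$. Any further agents take part in exactly the events of agent $3$, so that their lines coincide with line $3$.

A \emph{tiling system} $\cT=(T,o,\Hor,\Ver)$ consists of a finite set $T$ of colours, a colour $o\in T$ and relations $\Hor,\Ver\subseteq T^2$. A \emph{solution} is a map $\tau:\nats^2\to T$ such that $\tau(0,0)=o$ and, for all $x,y$,
\[
(\tau(x,y),\tau(x+1,y))\in\Hor,\qquad(\tau(x,y),\tau(x,y+1))\in\Ver.
\]
The set of tiling systems without a solution is complete for the recursively enumerable sets~\cite{BGG97}. From now on, $\cT$ is fixed.

\subsection{Scripts}

For $i=1,2$, let $\Delta_i$ be an alphabet of \emph{tiles} and \emph{separators} of agent $i$. A tile carries a colour, a parity in $\{0,1\}$, and a flag that may be set or not. A separator carries only a parity, and we write $\#_i$ for either separator of $i$. Let $\Delta$ be the disjoint union of $\Delta_1$, $\Delta_2$ and a \emph{header} $\hd$. The \emph{$i$-projection} of a word over $\Delta$ is its subsequence of symbols from $\Delta_i\cup\{\hd\}$.

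A \emph{script} is an infinite word over $\Delta$ that begins with $\hd$ and satisfies the following conditions.
\begin{description}
\item[(S1)] In each projection, a symbol other than $\hd$ has parity $0$ if it follows a header, the parity of its predecessor if that is a tile, and the opposite parity if that is a separator. A tile is flagged exactly when its predecessor in the projection is not a tile. No two separators are consecutive in a projection. In the $1$-projection, every header is followed by a tile of colour $o$.

\item[(S2)] In the word itself, consecutive symbols obey this table.
\begin{center}
\begin{tabular}{l|l}
symbol & possible next symbols\\\hline
$\hd$ & a tile of $1$, or $\#_2$\\
a tile of $1$ & a tile of $2$, or $\#_1$\\
a tile of $2$ & a tile of $1$\\
$\#_1$ & $\#_2$\\
$\#_2$ & a tile of either agent, or $\hd$
\end{tabular}
\end{center}

\item[(S3)] Let $a$ be a tile of $1$ and $b$ a tile of $2$, with colours $\bar a$ and $\bar b$. If they are adjacent in the word, then the following holds.
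\begin{center}
\begin{tabular}{l|l|l}
 & factor $ab$ & factor $ba$\\\hline
equal parities & $(\bar b,\bar a)\in\Ver$ & $(\bar b,\bar a)\in\Hor$, and $a$ is not flagged\\
different parities & $b$ is not flagged & $\bar b=\bar a$
\end{tabular}
\end{center}
\end{description}

A header is a \emph{copy header} if it is followed by $\#_2$, and a \emph{step header} otherwise. The suffix of a script that starts at any header is again a script. By (S2), any three consecutive symbols of a script contribute to both projections.

\begin{example}\label{ex:scripts}
Let $\tau$ be a solution. Write $a^k_j$ and $b^k_j$ for tiles of agents $1$ and $2$ with colour $\tau(j,k-j)$, with parities and flags as dictated by (S1). Then
\[
\begin{array}{l}
\hd\;\;a^0_0\;\#_1\#_2\;\;a^1_0b^0_0a^1_1\;\#_1\#_2\;\;a^2_0b^1_0a^2_1b^1_1a^2_2\;\#_1\#_2\;\cdots\\[2mm]
\hd\;\;\#_2\;\;b^0_0a^0_0\;\#_1\#_2\;\;b^1_0a^1_0b^1_1a^1_1\;\#_1\#_2\;\cdots
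\end{array}
\]
are scripts. In the first, adjacent tiles have equal parities, and consecutive antidiagonals of $\tau$ are checked against each other. In the second, adjacent tiles have different parities, and each antidiagonal is compared with a copy of itself. The two scripts have the same $1$-projection and the same $2$-projection.
\end{example}

\begin{lemma}\label{lem:scripts}
If $\cT$ has no solution, then there is $N$ such that the first $N$ symbols of the two projections of a script determine whether it begins with a step header.
\end{lemma}

\begin{proof}
Suppose that there is no such $N$. The scripts form a closed subset of $\Delta^\omega$, and the first $N$ symbols of both projections depend only on the first $3N$ symbols of the script. By compactness, there are scripts $w$ and $w'$ with the same projections such that $w$ begins with a step header and $w'$ with a copy header. We construct a solution.

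If one of the scripts has a second header, then so does the other. Between the first two headers, $w$ has equally many separators of each agent, whereas $w'$ has one more of agent $2$. This contradicts the equality of the projections, so there is no second header.

For $k\geq0$, call \emph{row $k$} of an agent the sequence of its tiles that are preceded by exactly $k$ of its separators. Rows are the same in $w$ and $w'$, and row $k$ has parity $k\bmod2$. Call \emph{rounds} the maximal nonempty factors of a script that consist of tiles, and number them from $0$. By (S2), the agents alternate within a round. A finite round ends with a tile of $1$ and is followed by $\#_1\#_2$ and another round. Round $k$ of $w$ merges row $k$ of agent $1$ with row $k$ of agent $2$. Round $k$ of $w'$ merges row $k$ of agent $1$ with row $k+1$ of agent $2$.

We show by induction that row $k$ of agent $2$ has exactly $k$ tiles. For $k=0$ this holds because $w'$ begins with $\hd\#_2$. Assume it for $k$. Then round $k$ of $w$ is finite, and its parities are equal. By (S3), its flagged tile of agent $1$ is not preceded by a tile of $2$. The round therefore has the form
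\begin{equation}\label{eq:stair}
a_0b_0a_1b_1\cdots b_{k-1}a_k,
\end{equation}
and row $k$ of agent $1$ has $k+1$ tiles. Hence round $k$ of $w'$ is finite too. It contains a tile of $2$, since that agent has no consecutive separators. The two agents have different parities in this round, so (S3) forces it to begin with a tile of $2$ and to consist of pairs $ba$ with equal colours. Thus row $k+1$ of agent $2$ has the same sequence of colours as row $k$ of agent $1$, which completes the induction.

Let $\tau(j,k-j)$ be the colour of $a_j$ in~\eqref{eq:stair}. Then $\tau(0,0)=o$, and $b_j$ has colour $\tau(j,k-1-j)$. Condition (S3), applied to $a_jb_j$ and $b_ja_{j+1}$, gives the vertical and the horizontal constraint at $(j,k-1-j)$. So $\tau$ is a solution.
\end{proof}

\subsection{The reduction}

Agent $3$ will perform a script, synchronizing with the owner of each symbol and pausing before and after. We give it enough propositions to distinguish the following letters.
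\begin{itemize}
\item For $x\in\Delta$, the \emph{pause letters} $x^-$ and $x^+$, which do not involve agents $1$ and $2$.
\item For $x\in\Delta_i$, a \emph{main letter} $\hat x$, shared by agents $i$ and $3$.
\item Two main letters $\hd_0$ and $\hd_1$ for the header, shared by all agents. The index is called the \emph{bit} of the header.
\end{itemize}
An \emph{expansion} of a script replaces each occurrence of a symbol $x$ by a nonempty sequence of letters $x^-$, then a main letter for $x$, and then a nonempty sequence of letters $x^+$. Note that the pauses around a header do not record its bit.

There is an invariant $\beta$ that holds exactly when the trace is an expansion of a script. It states the following.
\begin{itemize}
\item Only the above letters occur, and line $3$ begins with $\hd^-$.
\item On line $3$, a letter $x^-$ is followed by $x^-$ or by a main letter for $x$, and a main letter for $x$ is followed by $x^+$.
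\item On line $3$, a letter $x^+$ is followed by $x^+$ or by some $y^-$ such that (S2) and (S3) allow the factor $xy$.
\item Consecutive letters on lines $1$ and $2$ obey (S1).
\end{itemize}
The initial state of agent $i$ is recognized by $\neg\comm{i}{\top}$. No pause can be infinite, because line $1$ is infinite.

Let $\mathit{hdr}$, $\mathit{one}$ and $\mathit{pause}$ be local formulas of agent $3$, without temporal operators, saying that the last event carries one of $\hd_0,\hd_1$, the letter $\hd_1$, and a pause letter, respectively. Define
\[
\alpha_\cT\;=\;\beta\;\wedge\;\gf{3}{\G(\mathit{hdr}\Rightarrow(\mathit{one}\Leftrightarrow\X(\mathit{pause}\until\comm{1}{\top})))}.
\]
The models of $\alpha_\cT$ are the expansions in which step headers have bit $1$ and copy headers have bit $0$.

\begin{lemma}\label{lem:nosol}
If $\cT$ has no solution, then $\alpha_\cT$ is equivalent to an invariant.
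\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scripts} to the suffix of the script at each header. In a model of $\beta$, whether a header is a step header depends only on the next $N$ letters of lines $1$ and $2$. Hence the subformula $\X(\mathit{pause}\until\comm{1}{\top})$ can be replaced by a Boolean combination of formulas $\comm{i}{\X^j\psi}$, where $i\in\{1,2\}$, $j\leq N$ and $\psi$ tests a letter.
\end{proof}

For the converse we use locality. The \emph{$r$-neighbourhood} of a point is the labelled structure induced on the points at distance at most $r$ from it, where distance is measured along the relations $\to_i$ in either direction. Its isomorphism type, with the centre distinguished, is the \emph{$r$-type} of the point. Hanf's theorem~\cite{EF95} implies that for every first-order sentence there is an $r$ with the following property. Two structures of bounded degree agree on the sentence whenever each $r$-type occurs in them the same finite number of times, or infinitely often in both.

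\begin{lemma}\label{lem:sol}
If $\cT$ has a solution, then $\alpha_\cT$ is equivalent to no formula of $\DTLp$ and to no sentence of $\FOs$.
\end{lemma}

\begin{proof}
Fix $n\geq1$ and the initial labels $v$. Cut the two scripts of Example~\ref{ex:scripts} after $2n+1$ occurrences of $\#_1\#_2$, and call the resulting words $\hd S$ and $\hd C$. For $i=1,2$, the $i$-projections of $S$ and $C$ have more than $2n$ symbols and agree on the first $2n$.

The word $(\hd C\,\hd C\,\hd S\,\hd S)^\omega$ is a script. Let $t$ be its expansion with correct bits in which all pauses have length $2n+1$. Number the periods of $t$ from $1$, and let the root form period $0$. Put $N=2n+3$. Let $t'$ be obtained from $t$ by changing the bit of the third header of period $N$ from $1$ to $0$. Then $(v,t)$ satisfies $\alpha_\cT$ and $(v,t')$ does not.

Consider the second or the third header of a period. A path with at most $2n$ edges cannot cross a pause. So the $2n$-neighbourhood of this header consists of the $2n$ preceding and following events on lines $1$ and $2$, the header itself, and parts of the pauses attached to these events. It lies within the period. Its type is determined by the bit and by the $2n$ symbols on either side in each projection. Both headers are preceded by $C$, and the projections of $C$ and $S$ begin alike. Therefore the modified header has, in $t'$, the $2n$-type that the second header of a period has in $t$.

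It follows that each event within distance $n$ of the modified header has the $n$-type of an event of $t$ near such a second header. All other points have the same $n$-type in $t$ and $t'$. Moreover, every path from a period after the first to the root passes through the second header of the first period, so it has more than $n$ edges. Let $\cN$ be the set of $n$-types of the events in the second period of $t$. By periodicity, we obtain:
\begin{itemize}
\item[$(*)$] In both traces, every event after the first period has its $n$-type in $\cN$, and every type in $\cN$ occurs in every period other than $0$, $1$ and $N$.
\end{itemize}

The points within distance $n$ of the root are the same in $t$ and $t'$ and have the same $n$-types. Every other point has its type in $\cN$; for an event of the first period, this is seen by shifting it by one period. By Hanf's theorem, any given sentence of $\FOs$ fails to distinguish $t$ from $t'$ for a suitable $n$.

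For $\DTLp$, we prove the following for every two-way event formula $\varphi$ of depth at most $d$, where $d\leq n$.
\begin{enumerate}[label=(\alph*)]
\item At each point in a period $\leq N-1-d$, the formula $\varphi$ has the same value in $t$ and $t'$.
\item At the events in periods $\geq d+2$, the value of $\varphi$ is a function of the $d$-type, and this function is the same for $t$ and $t'$.
\end{enumerate}
Letters and Boolean connectives are immediate. So are $\X_i$ and $\Y_i$, since one step changes the period by at most one. Let $\psi$ have depth at most $d<n$.

Consider $\F_i\psi$. By (b) and $(*)$, there are two cases. In the first, $\psi$ holds infinitely often on line $i$ in both traces, and then $\F_i\psi$ holds on all of line $i$ in both. In the second, $\psi$ fails on line $i$ from period $d+2$ on, in both traces. Then $\F_i\psi$ fails there too, and at earlier points it has the same value in both traces by (a) for $\psi$.

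Consider $\Pa_i\psi$. Statement (a) follows from (a) for $\psi$. At an event of line $i$ in a period $\geq d+3$, the formula holds exactly when $\psi$ holds at some point of line $i$ in a period $\leq d+2$. Indeed, by (b) and $(*)$, any later witness has a counterpart in period $d+2$. Since $d+2\leq N-1-d$, this condition is the same in both traces, which gives (b).

By (a), the roots of $t$ and $t'$ satisfy the same two-way formulas of depth at most $n$. As $n$ is arbitrary, Lemma~\ref{lem:event} concludes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
Fix a set of at least three agents, and let the target logic be any one of the following: the invariants, $\DTLz$, $\DTLp$, or $\FOs$. Consider as inputs the formulas of $\DTLu$ without nested until, over arbitrary finite sets of propositions.
\begin{enumerate}
\item The set of inputs that have an equivalent in the target logic is complete for the recursively enumerable sets. In particular, the definability problem for the target logic is undecidable.
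\item No computable function of the input bounds the size of a smallest equivalent, over the inputs that have one.
\end{enumerate}
\end{theorem}

\begin{proof}
The set is recursively enumerable, because equivalence with each candidate is decidable. Invariants are expressible in all four logics, and each of the four is contained in $\DTLp$ or in $\FOs$. By Lemmas~\ref{lem:nosol} and~\ref{lem:sol}, the formula $\alpha_\cT$ has an equivalent exactly when $\cT$ has no solution. This proves the first claim. A computable size bound would leave finitely many candidates to test, up to renaming of variables, and so would decide the problem.
\end{proof}

Agent $3$ takes part in every event of an expansion. The models used in the proof are therefore totally ordered by causality, and the undecidability does not depend on concurrency.

\section{Two Agents}\label{sec:two}

In this section $\Id=\{1,2\}$, so every letter is either \emph{local} to one agent or \emph{shared} by both. A shared event is causally comparable with every event. We fix $L=\cP_v$ for a regular property $\cP$, and we identify $L$ with the set of words that represent its traces.

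Arnold's syntactic congruence~\cite{Arn85} identifies nonempty finite words $x$ and $x'$ if, for all finite words $y,z,w$ with $w$ nonempty,
\[
yxzw^\omega\in L\iff yx'zw^\omega\in L
\qquad\text{and}\qquad
y(xz)^\omega\in L\iff y(x'z)^\omega\in L.
\]
Let $M$ be the quotient, with a new identity for the empty word, and let $\eta$ be the quotient morphism. The monoid $M$ is finite and computable. If $x_j$ and $x'_j$ are nonempty and $\eta(x_j)=\eta(x'_j)$ for all $j$, then
\begin{equation}\label{eq:arnold}
x_0x_1x_2\cdots\in L\iff x'_0x'_1x'_2\cdots\in L;
\end{equation}
see~\cite{Arn85,PP04}. Words that represent the same trace are congruent, so $\eta$ is defined on finite traces.

Write $t\equiv_n t'$ if the roots of $t$ and $t'$ satisfy the same event formulas of depth at most $n$.

\begin{lemma}\label{lem:congruence}
If $L$ is defined by a formula of depth at most $n$, where $n\geq1$, then $x\equiv_n x'$ implies $\eta(x)=\eta(x')$ for all finite traces $x,x'$.
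\end{lemma}

\begin{proof}
If one of $x,x'$ is empty, so is the other. Thus it suffices to show that $x_j\equiv_n x'_j$ for all $j$ implies $x_0x_1\cdots\equiv_n x'_0x'_1\cdots$.

We claim, by induction on $d\leq n$, that events $e$ of $x_j$ and $e'$ of $x'_j$ that agree up to depth $d$ in these factors also agree up to depth $d$ in the products. An $\X_i$-move or $\F_i$-move from $e$ that stays in $x_j$ is matched inside $x'_j$. A move into a later factor $x_l$ is also a move of the same kind from the root of $x_l$, and it is matched from the root of $x'_l$. For $\X_i$, the matching event is indeed the successor of $e'$, because $e'$ is last on line $i$ in $x'_j$ and the same intermediate factors have no event of $i$. The same argument applies to the roots of the products.
\end{proof}

\subsection{Views}

Let $e$ be a point of a trace. We write $\nx(e)$ for the first shared event after $e$, if there is one. For each line through $e$, the \emph{run} of $e$ on that line is the maximal sequence of local letters that directly follows $e$. Given $k\geq1$, the point $e$ is \emph{$k$-open} if one of its runs has length less than $k$.

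The \emph{$(k,h)$-view} of $e$ is defined by induction on $h$. For $h=0$ it is a constant. The $(k,h+1)$-view consists of:
\begin{itemize}
\item the letter of $e$, or the information that $e$ is the root;
\item the runs of $e$, each truncated to its first $k$ letters;
\item if $e$ is $k$-open, the $(k,h)$-view of $\nx(e)$, or a symbol $\bot$ if $\nx(e)$ does not exist.
\end{itemize}
We omit $k$ and $h$ when they are clear, and we write $\view(t)$ for the view of the root of $t$.

The \emph{$n$-ball} of a point records, for each sequence $i_1,\dots,i_l$ of agents with $0\leq l\leq n$, whether the steps $\X_{i_1},\dots,\X_{i_l}$ can be taken from that point and which letter they reach. The following facts, for $k,h\geq1$, come directly from the definitions.
\begin{description}
\item[(V1)] There are finitely many $(k,h)$-views, and each is described by an event formula without $\F_1$ and $\F_2$.
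\item[(V2)] The $(n,n+1)$-view of a point determines its $n$-ball.
\item[(V3)] In a product $xy$, the events of $y$ have the same views as in $y$. The views of the root and of the events of $x$ can be computed from $x$ and $\view(y)$.
\item[(V4)] The view of a point in a fair trace equals its view in every sufficiently large finite prefix.
\end{description}
For (V3), note that a run that is not ended by a shared event of $x$ continues with a run of the root of $y$. If the whole run is shorter than $k$, then that root is $k$-open, so $\view(y)$ also provides the rest of the view.

For $m\in M$, let
\[
Y_m=\{x\text{ a finite trace}\mid m\in M\,\eta(x)\,m\}.
\]
These are the traces whose effect on $m$ can be undone from the left. The set $Y_m$ is closed under suffixes, and membership in it depends only on $\eta(x)m$. A view is \emph{$m$-familiar} if it is the view of an event of some trace in $Y_m$. A finite trace is $m$-familiar if all its events have $m$-familiar views. In particular, the traces in $Y_m$ are $m$-familiar. Our characterization uses the following condition on $(k,h)$-views, for $k,h\geq1$.
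\begin{description}
\item[$C(k,h)$:] For every $m\in M$ and all $m$-familiar finite traces $x,x'$ with $\view(x)=\view(x')$, we have $\eta(x)m=\eta(x')m$.
\end{description}

\begin{lemma}\label{lem:necessary}
If $L$ is defined by a formula of depth at most $n$, where $n\geq1$, then $C(n,n+1)$ holds.
\end{lemma}

\begin{proof}
Let $m$, $x$ and $x'$ be as in the condition. We may assume that $x$ and $x'$ are nonempty. By (V2), there are $y_1,\dots,y_r\in Y_m$ such that every event of $x$ or $x'$ has the $n$-ball of an event of some $y_j$. Choose $w_j$ with $\eta(w_jy_j)m=m$ and $s$ with $\eta(s)=m$, and put
\[
g=(w_1y_1\cdots w_ry_r)^n,\qquad z=g\,w_1y_1\,g\,w_2y_2\cdots g\,w_ry_r,\qquad u=z^{n+1}gs.
\]
Then $\eta(u)=m$. By Lemma~\ref{lem:congruence}, it suffices to prove $xu\equiv_n x'u$.

Call an agent \emph{active} if it has an event in $g$. The events of $x$, $x'$ and $z$ involve only active agents. In $xu$ and $x'u$, the factors $x$ and $x'$, each copy of $z$, and each $y_j$ displayed in $z$ are followed by $g$. A path of at most $n$ steps that starts in such a factor cannot get beyond this $g$. Furthermore, the $n$-ball in $yg$ of an event of a factor $y$ is determined by $g$ and by its $n$-ball in $y$, because a step that leaves $y$ along line $i$ arrives at the first event of $i$ in $g$. Consequently, the $n$-ball of any event of $x$, of $x'$ or of a copy of $z$ occurs in every copy of $z$. For the same reason, the roots of $xu$ and $x'u$ have the same $n$-ball.

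For $d\leq n$, let \emph{zone $d$} consist of the events of $x$, of $x'$ and of the first $n+1-d$ copies of $z$, in both traces. We claim that on zone $d$ the value of a formula of depth at most $d$ is a function of the $d$-ball. Letters and Boolean connectives are immediate. Let $\psi$ have depth at most $d<n$.

The successors of an event of zone $d+1$ lie in zone $d$, which settles $\X_i\psi$. At an event of line $i$ in zone $d+1$, the formula $\F_i\psi$ holds exactly when $\psi$ holds on line $i$ in copy number $n+1-d$ of $z$ or later. Indeed, any earlier witness has a counterpart with the same ball in that copy. This condition depends only on $u$, and the claim follows.

If $i$ is active, the same two arguments show that the roots agree on $\X_i\psi$ and $\F_i\psi$ for all $\psi$ of depth less than $n$. If $i$ is not active, all its events lie in $s$, and the roots agree on these formulas as well.
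\end{proof}

\subsection{Bounding the views}

We now show that computable values of $k$ and $h$ suffice. Put
\[
c=|M|,\qquad k_0=2c,\qquad K=c^{4k_0+4},\qquad h_0=K+2.
\]

\begin{lemma}\label{lem:k}
For all $k,h\geq1$, condition $C(k,h)$ implies $C(k_0,h)$.
\end{lemma}

\begin{proof}
Let $u$ be a word of $c$ local letters of one agent. If there is a nonempty word $g$ of local letters of that agent with $\eta(gu)=\eta(u)$, fix one and call it $g_u$. For a finite trace $x$, let $x^\uparrow$ be obtained as follows. Whenever $c$ consecutive events of a line of $x$ are local and spell a word $u$ for which $g_u$ is defined, insert $g_u^k$ just before the first of them. Performing the insertions from left to right shows that $\eta(x^\uparrow)=\eta(x)$.

Consider a run $a_1a_2\cdots$ of length at least $2c$. Among the $c+1$ suffixes of $a_1\cdots a_c$, two have the same value, say those that start at positions $p<p'\leq c+1$. Then $g=a_p\cdots a_{p'-1}$ satisfies $\eta(gu)=\eta(u)$ for $u=a_p\cdots a_{p+c-1}$. So an insertion is made before one of the first $c$ events of the run. All insertions before these $c$ events depend only on $a_1\cdots a_{2c}$. Hence the new run has length at least $k$, and its first $k$ letters are determined by the first $k_0$ letters of the old one. A run shorter than $k_0$ is recorded entirely in the view, and it determines its image.

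In particular, a point $e$ of $x$ that is $k$-open in $x^\uparrow$ is $k_0$-open in $x$. By induction on $h$, the $(k_0,h)$-view of $e$ in $x$ determines its $(k,h)$-view in $x^\uparrow$. It also determines the word inserted before $e$ and the $(k,h)$-views of the events of that word.

Since $y\in Y_m$ implies $y^\uparrow\in Y_m$, it follows that $x^\uparrow$ is $m$-familiar for $(k,h)$ whenever $x$ is $m$-familiar for $(k_0,h)$. So if $x$ and $x'$ satisfy the hypotheses of $C(k_0,h)$, then $x^\uparrow$ and $(x')^\uparrow$ satisfy those of $C(k,h)$, and $\eta(x)m=\eta(x')m$.
\end{proof}

\begin{lemma}\label{lem:h}
For all $h\geq1$, condition $C(k_0,h)$ implies $C(k_0,h_0)$.
\end{lemma}

\begin{proof}
The first parameter is $k_0$ throughout, and we omit it. Call a finite trace \emph{joint} if it is empty or begins with a shared letter. A joint trace is a product of \emph{blocks}, each consisting of a shared event and its two runs. A block is open if its shared event is. For joint $z$, let $[z]_l$ be the $l$-view of its first event, or $\bot$ if $z$ is empty.

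\smallskip
\emph{Step 1. Given at most $4k_0+4$ joint traces $z_j$, there are joint traces $z_j^*$ with $\eta(z_j^*)=\eta(z_j)$ such that $[z_j]_K=[z_l]_K$ implies $[z_j^*]_h=[z_l^*]_h$.}

Treat each class of traces with the same $[z_j]_K$ separately. Suppose that the common view ends with $\bot$ or with a block that is not open. Then the views agree for every value of the second parameter, and we change nothing.

Otherwise, all traces of the class have more than $K$ blocks. Their first $K$ blocks are open and have the same shared letters and truncated runs. For $1\leq p\leq K+1$, form the tuple of the values under $\eta$ of their suffixes that start at block $p$. There are at most $K$ such tuples, so they coincide for some $p<p'$. In each trace of the class, replace the product of blocks $p,\dots,p'-1$ by its $h$-th power. This preserves the values and makes the $h$-views equal.

\smallskip
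Every finite trace has a \emph{standard factorization} $x=bz$ with $z$ joint. Here $b$ is the first block if $x$ begins with a shared letter, and otherwise $b$ is the largest prefix without shared letters.

\smallskip
\emph{Step 2. Let $x$ and $x'$ satisfy the hypotheses of $C(k_0,h_0)$ for $m$, with standard factorizations $bz$ and $b'z'$. If $z,z'\in Y_m$, then $\eta(x)m=\eta(x')m$.}

Each of $b$ and $b'$ has at most $2k_0+1$ open events. For each of these events $e$, choose a trace $y_e\in Y_m$ and an event in it with the same $h_0$-view as $e$. Let $z_e$ be the suffix of $y_e$ that starts at the next shared event, or the empty trace if there is none. Then $[z_e]_K=[z]_K$ if $e$ is in $b$, and $[z_e]_K=[z']_K$ if $e$ is in $b'$. Apply Step~1 to $z$, $z'$ and all the $z_e$.

The trace $bz^*$ is $m$-familiar for $h$-views, for the following reasons.
\begin{itemize}
\item The events of $z^*$ have familiar views because $z^*\in Y_m$.
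\item The view of an event of $b$ that is not open does not depend on the second parameter.
\item The $h$-view of an open event $e$ of $b$ occurs in the trace obtained from $y_e$ by replacing $z_e$ with $z_e^*$, and this trace is still in $Y_m$.
\end{itemize}
The same holds for $b'(z')^*$. The common $h_0$-view of the roots of $x$ and $x'$ either ends within $b$ and $b'$ at a point that is not open, or it shows that $[z]_K=[z']_K$. In both cases, the roots of $bz^*$ and $b'(z')^*$ have the same $h$-view. Now $C(k_0,h)$ gives the claim.

\smallskip
\emph{Step 3. Every joint trace $x$ that is $m$-familiar for $h_0$-views belongs to $Y_m$.}

We use induction on the number of blocks, the empty trace being in $Y_m$. Let $x=bz$ be nonempty. By induction, $z\in Y_m$. The view of the first event of $x$ occurs at a shared event of a trace in $Y_m$. Let $x'$ be the suffix of that trace that starts at this event. Then $x'$ and its suffixes are in $Y_m$, and $\view(x')=\view(x)$. Step~2 gives $\eta(x)m=\eta(x')m$, so $x\in Y_m$.

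\smallskip
By Step~3, the assumption $z,z'\in Y_m$ in Step~2 always holds. This proves $C(k_0,h_0)$.
\end{proof}

\subsection{From views to formulas}

A function with finitely many values is \emph{definable} on a class of traces if, for each value, some event formula holds at the roots of exactly those traces of the class that have this value.

Suppose that an event formula $\theta$ holds at exactly the events of a finite prefix $x$ of $t=xy$. Then every event formula about the root of $x$ or of $y$ can be expressed at the root of $t$. For $x$, replace $\X_i\varphi$ by $\X_i(\theta\wedge\varphi)$ and $\F_i\varphi$ by $\F_i(\theta\wedge\varphi)$ throughout. For $y$, replace each outermost $\F_i\varphi$ by $\F_i(\neg\theta\wedge\varphi)$ and each outermost $\X_i\varphi$ by
\[
\X_i(\neg\theta\wedge\varphi)\vee\F_i(\theta\wedge\X_i(\neg\theta\wedge\varphi)).
\]
We refer to this as \emph{relativization}. We also use the formula
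\[
\Diamond\varphi=\bigvee_{i,j\in\{1,2\}}(\F_i\varphi\vee\F_i\F_j\varphi),
\]
which says that some event strictly later in the causal order satisfies $\varphi$.

\begin{lemma}\label{lem:finite}
If $C(k,h)$ holds for some $k,h\geq1$, then $\eta$ is definable on finite traces.
\end{lemma}

\begin{proof}
We show that $x\mapsto\eta(x)m$ is definable for every $m$, by induction on the size of $Mm$. Let the formula $\mathit{bad}$ select the events whose view is not $m$-familiar. If $x$ has no such event, then $\view(x)$ determines $\eta(x)m$, by $C(k,h)$.

Otherwise, $\mathit{bad}\vee\Diamond\mathit{bad}$ selects a nonempty prefix. Its maximal events are those satisfying $\mathit{bad}\wedge\neg\Diamond\mathit{bad}$, and they have distinct letters. Let $a$ be the least of these letters in some fixed order. This letter is a definable function of $x$. Write $x=x_1ax_2$, where $x_1a$ is the selected prefix. For each $a$, both $x_1a$ and $x_1$ are selected by event formulas.

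The suffix $x_2$ is $m$-familiar. Hence $m_1=\eta(ax_2)m$ is determined by $a$ and $\view(x_2)$, and it is definable by relativization. The trace $ax_2$ has an event whose view is not $m$-familiar, so it is not in $Y_m$. Thus $m\notin Mm_1$, and $Mm_1$ is strictly contained in $Mm$. For each possible $m_1$, the induction hypothesis and relativization to $x_1$ define $\eta(x_1)m_1$, which equals $\eta(x)m$.
\end{proof}

\begin{lemma}\label{lem:infinite}
If $C(k,h)$ holds for some $k,h\geq1$, then $L$ is definable.
\end{lemma}

\begin{proof}
For a fair trace $t$, let $S$ be the set of views that occur at infinitely many events. Write $t=xs$, where $x$ is the least prefix containing all events with a view outside $S$. The prefix $x$ is finite. Call $(S,\eta(x),\view(s))$ the \emph{profile} of $t$.

The profile is definable on fair traces. A view described by $\varphi$, whose letter involves agent $i$, is in $S$ exactly when the root satisfies $\F_i\varphi\wedge\neg\F_i(\varphi\wedge\neg\F_i\varphi)$. For fixed $S$, the prefix $x$ is selected by a formula of the form $\psi\vee\Diamond\psi$. Lemma~\ref{lem:finite} and relativization then define the other two components. Since fairness is definable, it remains to show that fair traces $t=xs$ and $t'=x's'$ with the same profile agree on $L$.

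By Ramsey's theorem, there are factorizations $s=x_0x_1x_2\cdots$ and $s'=x'_0x'_1x'_2\cdots$ into nonempty finite traces, and idempotents $f,f'\in M$, such that $\eta(x_j)=f$ and $\eta(x'_j)=f'$ for $j\geq1$. If $S$ contains the view of a shared event, we choose the factors with $j\geq1$ to begin with shared letters. Otherwise, $s$ and $s'$ have no shared events at all.

Every suffix of a product $x'_1\cdots x'_l$ belongs to $Y_{f'}$. By (V4), all views in $S$ are therefore $f'$-familiar. We claim that, for each $j\geq1$, there is $y_j\in Y_{f'}$ with
\[
\view(y_j)=\view(x_jx_{j+1}\cdots).
\]
First we find a suffix of $x'_1x'_2\cdots$ with this view. If $x_j$ begins with a shared event, start the suffix at an event with the same view. If there are no shared events, cut each line separately, just before an event with the view of the first event of that line in $x_jx_{j+1}\cdots$. Such events exist because $S$ is the same for both traces. Now end the suffix after $x'_l$, for a large $l$, and use (V4).

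By (V3), the trace $x_1y_2$ is $f'$-familiar and has the same view as $y_1$. Put $g=f\,\eta(y_2)f'$. Condition $C(k,h)$ gives $g=\eta(y_1)f'$, so
\begin{equation}\label{eq:left}
f'\in Mg.
\end{equation}
Likewise, $x_0x_1y_2$ is $f'$-familiar and has view $\view(s)$. For large $l$, the trace $x'_0x'_1\cdots x'_l$ is $f'$-familiar and has view $\view(s')$. These two views are equal, so
\begin{equation}\label{eq:prefix}
\eta(x_0)\,g=\eta(x'_0)f'.
\end{equation}

From~\eqref{eq:left} we get $f'\in MfM$. Exchanging the roles of $t$ and $t'$ gives $f\in Mf'M$, and therefore $f\in MgM$. In a finite monoid, $g\in fM$ and $f\in MgM$ imply $f\in gM$~\cite{PP04}. Write $f=gp$ and $f'=qg$, and put $\bar g=f'p$. Then
\[
g\bar g=gp=f,\qquad \bar gg=qgpg=qfg=qg=f'.
\]
Choose nonempty traces $w$ and $\bar w$ with values $g$ and $\bar g$. By~\eqref{eq:arnold}, the trace $t$ is in $L$ exactly when
\[
xx_0(w\bar w)^\omega=xx_0w(\bar ww)^\omega
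\]
is. By~\eqref{eq:prefix}, we have $\eta(xx_0w)=\eta(x'x'_0x'_1)$. So, by~\eqref{eq:arnold} again, the displayed trace is in $L$ exactly when $t'$ is.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\cP$ be a regular property over two agents, let $L=\cP_v$, and let $c$ be the size of its syntactic monoid $M$. Then $L$ is definable if and only if $C(2c,\,c^{8c+4}+2)$ holds. This condition is decidable.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:necessary}, \ref{lem:k} and~\ref{lem:h}, and sufficiency from Lemma~\ref{lem:infinite}.

To decide the condition, associate with a finite trace $x$ the triple formed by $\eta(x)$, $\view(x)$ and the set of views of its events. By (V3), the triple of $ax$ can be computed from the letter $a$ and the triple of $x$. The finite set of all triples is thus obtained by saturation, starting from the empty trace. The $m$-familiar views, and then the condition itself, can be read off this set.
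\end{proof}

We can now put the two sections together.

\begin{theorem}\label{thm:main}
Fix the set $\Id$ of agents, and let the finite sets of propositions be part of the input. The definability problem for $\DTLz$ is decidable if and only if $|\Id|\leq2$. In that case, a defining formula can be computed whenever one exists.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:event}, it suffices to examine each of the finitely many sets $\cP_v$. With one agent, the definable sets of fair traces are the languages of infinite words expressible in LTL with next and sometime, and this is decidable~\cite{TW01,PW13}. Theorem~\ref{thm:two} covers two agents, and Theorem~\ref{thm:three} covers three or more. After a positive answer, a formula is found by enumerating candidates and testing equivalence.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have determined when a regular specification can be effectively recognized as a specification in $\DTLz$. With two agents, the events that a formula reaches by next steps are aligned by the shared events. Traces that look alike can then be pumped together, and this bounds the look-ahead that is needed. With three agents, that alignment can be hidden, and the cost of removing until has no computable bound.

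Several questions remain. We have not tried to optimize the bounds in Theorem~\ref{thm:two}, and we do not know the complexity of the two-agent problem. Our decision procedure concerns $\DTLz$ only, so the two-agent case is left open for $\DTLp$ and $\FOs$. Finally, all our results use the anchored semantics. A global formula that is required to hold at every global state can compare the current positions of agents $1$ and $2$, so the construction of Section~\ref{sec:three} does not settle definability under the floating semantics.

\end{document}
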